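\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{^{\mathsf T}}

\title{\bf Exact Conditions for Clock-Free Control\\ under Actuator Saturation and Multi-Rate Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

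\begin{document}
\maketitle

\begin{abstract}
We study the regional exponential stabilization of a linear plant with saturating actuators and asynchronous aperiodic sensors by controllers that have no clock. These are the finite-dimensional time-invariant hybrid controllers, of any order, that are continuously differentiable near a rest point. For given bounds on the sampling intervals, such a controller exists if and only if the plant is stabilizable and the motions hidden from the sensors admit a \emph{convex} timer-dependent Lyapunov function. Without convexity, this is the detectability condition that every controller needs. The two conditions coincide when each sensor is exactly periodic, whatever the periods. We then characterize, through a chain of invariant subspaces, the plants for which a single clock-free controller works for all sampling bounds, and show that a controller of the order of the plant then suffices. For plants without eigenvalues on the imaginary axis, the chain is found by linear algebra, and if it does not exist then sufficiently slow aperiodic sampling defeats clock-free controllers of every order. In a planar example, the sampling limits of the usual overwriting controller and of the best clock-free controller are determined asymptotically and shown to differ.
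\end{abstract}

\section{Introduction}
When several sensors report at unrelated and irregular times, the controller has to merge data of different ages; see \cite{hetel} for background on aperiodic sampling. Building on the model-based scheme of \cite{montestruque}, Ferrante, Sanfelice, and Tarbouriech \cite{fst} proposed a simple way to do so for plants with saturating actuators. Their controller simulates the plant and overwrites a block of the simulated state whenever that block is measured. They give sufficient matrix inequalities for regional exponential stability, and mention output feedback and less conservative conditions as directions for further work.

The Lyapunov function in \cite{fst} depends on one timer per sensor, but the controller does not: it never measures the time between samples. The same is true of constant-gain impulsive observers \cite{ferrante16}, of inter-sample predictors and exponentially decaying holds \cite{karafyllis,ling}, and of fixed discrete-time controllers designed against jitter \cite{schwarzmann}. Other designs let the gains depend on the elapsed time \cite{holicki,sferlazza}. When the conditions for a design of the first kind fail, the cause may be the analysis, the chosen structure, or the lack of a clock. This paper isolates the last cause. \emph{For which sampling bounds does some clock-free controller exist, and for which plants does one such controller work at all rates?}

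Exact results are available for neighboring questions. Converse Lyapunov theorems, such as \cite{molchanov} and the recent \cite{briat}, concern a given closed loop. The observer conditions of \cite{sferlazza} are necessary and sufficient for jitter-free round-robin sampling, use a time-dependent gain, and are only sufficient under jitter. In \cite{wakaiki}, the largest constant clock offset tolerated by time-invariant controllers is computed for first-order plants. Closest in spirit is \cite{blanchini}, where polyhedral Lyapunov functions and a duality between feedback and observers give exact conditions for systems with polytopic parameters; see \cite{lima} for the role of memory in state feedback of switched systems. We know of no result that decides the existence of a clock-free controller of unrestricted order under multi-rate sampling. Our contributions, which allow arbitrary output matrices, are the following.
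\begin{itemize}
\item For given bounds, a clock-free controller exists if and only if the plant is stabilizable and its hidden motions, those that produce only zero samples, have a Lyapunov function that is a norm for each value of the timers (Theorem~\ref{thm:main}). The controller comes from a convex approximation problem, together with an estimate of the basin of attraction. If every sensor is exactly periodic, even with incommensurate periods, a clock is never needed (Corollary~\ref{cor:periodic}).
\item One clock-free controller works for all bounds if and only if the plant is stabilizable and has a certain chain of invariant subspaces. A copy of the plant with constant injection gains is then enough (Theorem~\ref{thm:chain}).
\item For stabilizable plants without imaginary-axis eigenvalues there is a dichotomy, decided by a finite subspace recursion. Either a controller of plant order works at all rates, or all clock-free controllers share a finite limit under aperiodic sampling (Theorem~\ref{thm:test}). For simple eigenvalues and sensors in general position, the first case occurs exactly when a \emph{single} sensor has at least as many outputs as there are unstable eigenvalues (Corollary~\ref{cor:generic}).
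\end{itemize}
Several tools are borrowed. The timer model is that of \cite{fst}, and the converse construction follows \cite{molchanov}. Dualizing an information constraint into a vanishing conditional expectation is familiar from stochastic programming \cite{rockafellar}, and realization by shifts from \cite{fliess}. The trace argument in Section~\ref{sec:design} is a standard device for matrix semigroups \cite{radjavi}, and the subspace recursion is in the style of \cite{wonham}.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\1$ is the vector of ones. For $P\succ0$, we write $|x|_P=(x\tr Px)^{1/2}$. The map $\sat$ is the componentwise symmetric saturation with fixed positive levels. It is $1$-Lipschitz and equals the identity near the origin.

\subsection{Preliminaries on Hybrid Systems}
We use the framework of \cite{goebel}. Solutions are parametrized by the flow time $t$ and the number of jumps $j$, and a solution is complete if its domain is unbounded. For signals that do not jump we omit $j$.

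\section{Problem Formulation}
\subsection{System description}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+B\sat(v),\qquad y_i=C_ix,\quad i\in\N:=\{1,\dots,q\},
\end{equation}
with $x\in\R^n$. Adding zero rows if necessary, we give all the $C_i$ the same size. Consecutive samples of $y_i$ are separated by a time in $[T_1^{(i)},T_2^{(i)}]$, where $0<T_1^{(i)}\le T_2^{(i)}<\infty$. These numbers are the \emph{sampling bounds}.

\begin{definition}
A \emph{clock-free controller} has a state $\xi\in\R^{n_c}$, for some $n_c$, and the form
\begin{equation}\label{eq:ctrl}
\dot\xi=f(\xi),\qquad v=g(\xi),\qquad \xi^+=r_i(\xi,y_i)\ \text{ when sensor $i$ reports},
\end{equation}
where $f,g,r_i$ are locally Lipschitz, vanish at the origin, and are continuously differentiable near it.
\end{definition}

Such a controller knows which sensor reports, and its state may evolve between samples. It stays at rest while the plant is at rest, which excludes a running timer. A basic example is
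\begin{equation}\label{eq:copy}
\dot\eta=A\eta+B\sat(K\eta),\qquad v=K\eta,\qquad \eta^+=\eta+L_i(y_i-C_i\eta).
\end{equation}
In the \emph{partitioned case}, $x$ is split into $q$ subvectors and $C_i$ selects the $i$-th one. Then $L_i=C_i\tr$ gives the \emph{overwriting controller} of \cite{fst}.

\subsection{Hybrid modeling}
Let $\tau_i$ be the time left until the next sample of sensor $i$, and let $\T:=\prod_i[0,T_2^{(i)}]$. Let $\G_i(\tau)$ be the set of vectors obtained from $\tau$ by replacing $\tau_i$ with a number in $[T_1^{(i)},T_2^{(i)}]$. The timers obey
\begin{equation}\label{eq:timer}
\dot\tau=-\1\quad(\tau\in\T),\qquad\qquad \tau^+\in\G_i(\tau)\quad(\tau\in\T,\ \tau_i=0),
\end{equation}
and each jump is a sample of the corresponding sensor. Simultaneous samples are processed one at a time, in any order. A maximal solution to \eqref{eq:timer}, from any point of $\T$, is a \emph{schedule}. Its $k$-th sample is taken at time $t_k$ by sensor $i_k$, and $h_k:=t_k-t_{k-1}$ with $t_0=0$. Put $\underline T:=\min_iT_1^{(i)}$ and $\overline T:=\max_iT_2^{(i)}$. We use three immediate facts.
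\begin{itemize}
\item[(S1)] One has $h_k\le\overline T$, and $k$ consecutive samples span a time of at least $(k/q-1)\underline T$. Hence exponential decay in $t$, in $j$, and in $t+j$ are equivalent.
\item[(S2)] There is $N_0$ such that every sensor occurs among any $N_0$ consecutive samples.
\item[(S3)] The set $\Omega_N$ of initial blocks $(h_1,i_1,\dots,h_N,i_N)$ of schedules is compact. It contains every block of $N$ consecutive pairs of a schedule.
\end{itemize}

\begin{definition}
Controller \eqref{eq:ctrl} is \emph{stabilizing} for given bounds if $\{0\}\times\T$ is exponentially stable for \eqref{eq:plant}, \eqref{eq:ctrl}, \eqref{eq:timer}. That is, for some $\kappa,\lambda>0$, all maximal solutions with sufficiently small initial $\chi:=(x,\xi)$ are complete and satisfy
\begin{equation}\label{eq:es}
|\chi(t,j)|\le\kappa e^{-\lambda(t+j)}|\chi(0,0)|.
\end{equation}
It is \emph{rate-independent} if it is stabilizing for every choice of bounds. The constants and the basin of attraction may depend on the bounds.
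\end{definition}

\begin{problem}\label{prob:one}
Given the bounds, decide whether a stabilizing clock-free controller exists. If so, construct one and estimate its basin of attraction.
\end{problem}
\begin{problem}\label{prob:two}
Characterize the plants that admit a rate-independent clock-free controller.
\end{problem}

A \emph{hidden motion} is a solution $(x,\tau)$ of $\dot x=Ax$, $x^+=x$, and \eqref{eq:timer} in which sensor $i$ may jump only when $C_ix=0$. It need not be complete. We say that the plant is \emph{detectable} for the given bounds if $x\to0$ along every complete hidden motion. Any causal controller that brings all small initial states to zero needs this property, with or without a clock. Indeed, adding a small complete hidden motion to a closed-loop trajectory changes neither the samples nor the input.

\section{Lyapunov-Based Existence Conditions}
The answer to Problem~\ref{prob:one} is expressed by the following property, which involves neither the controller nor its order.

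\begin{property}\label{prop:V}
There are a Borel function $V\colon\R^n\times\T\to\R$ and $c_1,c_2,\lambda>0$ such that $V(\cdot,\tau)$ is a norm for each $\tau$, $c_1|x|\le V(x,\tau)\le c_2|x|$, and
\begin{align}
V(e^{Ah}x,\tau-h\1)&\le e^{-\lambda h}V(x,\tau)&&\text{if }0\le h\le\min\nolimits_i\tau_i,\label{eq:Vflow}\\
V(x,\tau')&\le V(x,\tau)&&\text{if }\tau_i=0,\ \tau'\in\G_i(\tau),\ C_ix=0.\label{eq:Vjump}
\end{align}
\end{property}

We need three preliminary results. The first records what all clock-free controllers have in common.

\begin{lemma}\label{lem:lin}
Let \eqref{eq:ctrl} be stabilizing for given bounds. Then $(A,B)$ is stabilizable. Moreover, there are matrices $\bA,\bQ_i$, depending only on the plant and the controller, such that
\begin{equation}\label{eq:embed}
\bA(x,0)=(Ax,0)\quad\forall x\in\R^n,\qquad \bQ_i(x,0)=(x,0)\quad\forall x\in\ker C_i,
\end{equation}
and all solutions of $\dot\chi=\bA\chi$, $\chi^+=\bQ_i\chi$, driven by any schedule, satisfy \eqref{eq:es}.
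\end{lemma}
\begin{proof}
Uncontrollable modes do not depend on $v$, so they must be stable. Let $\bA$ and $\bQ_i$ be the Jacobians at the origin of the closed-loop flow and jump maps. They satisfy \eqref{eq:embed} because $f,g,r_i$ vanish at the origin. For a fixed schedule and fixed $(t,j)$, the map $\chi(0,0)\mapsto\chi(t,j)$ is differentiable at zero, and its derivative is the transition matrix of the linear system. By \eqref{eq:es}, this matrix has norm at most $\kappa e^{-\lambda(t+j)}$.
\end{proof}

A linear clock-free controller cannot let the weight of a sample depend on \emph{earlier} sampling times. The weight can depend on \emph{later} ones, since the sample is stored in a state that keeps evolving. To formalize this, for $\omega=(h_1,i_1,\dots,h_N,i_N)$ write $\omega_k:=(h_{k+1},i_{k+1},\dots,h_N,i_N)$. A \emph{system of weights} is a family of matrix functions $W_k(i_k,\omega_k)$, $1\le k\le N$, that are polynomial in the gaps $h_l$ for each choice of the sensor indices. Its \emph{residual} is
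\begin{equation}\label{eq:res}
\Lambda_0(\omega):=e^{At_N}-\sum_{k=1}^NW_k(i_k,\omega_k)\,C_{i_k}e^{At_k}.
\end{equation}

\begin{lemma}\label{lem:dual}
If Property~\ref{prop:V} holds, then there are $N$ and a system of weights with $\max_{\Omega_N}\|\Lambda_0\|<1$.
\end{lemma}
\begin{proof}
The rows of \eqref{eq:res} can be chosen independently. Fix a unit vector $p$ and $N>N_0$. Let $d_N$ be the distance, in the space of continuous row-valued functions on $\Omega_N$, from $p\tr e^{At_N}$ to the subspace of functions $\sum_kw_k(i_k,\omega_k)C_{i_k}e^{At_k}$ with polynomial rows $w_k$. It suffices to prove that $d_N\to0$.

By the Hahn--Banach and Riesz theorems, there are a probability measure on $\Omega_N$ and a Borel function $z\colon\Omega_N\to\R^n$, with $|z|\le1$, such that
\[
d_N=\E[p\tr e^{At_N}z],\qquad \E[w(i_k,\omega_k)C_{i_k}e^{At_k}z]=0
\]
for every $k$ and every polynomial row $w$. By the Stone--Weierstrass theorem, the second identity holds for every continuous $w$. Let $\F_k$ be the $\sigma$-algebra generated by $(i_k,\omega_k)$, and put $m_k:=\E[e^{At_k}z\mid\F_k]$. Since $\F_{k+1}\subset\F_k$ and $h_{k+1}$ is $\F_k$-measurable, almost surely
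\begin{equation}\label{eq:mart}
C_{i_k}m_k=0,\qquad m_{k+1}=\E[e^{Ah_{k+1}}m_k\mid\F_{k+1}].
\end{equation}

Let $M:=N-N_0$. For $k\le M$, let $\theta_k$ be the timer vector just before the $k$-th sample. Its component $i_k$ is zero, and each other component is the time to the next sample of that sensor. By (S2), $\theta_k$ is a function of $(i_k,\omega_k)$. For $k<M$ we have $\theta_{k+1}+h_{k+1}\1\in\G_{i_k}(\theta_k)$. Thus \eqref{eq:Vjump}, \eqref{eq:Vflow}, and the first identity in \eqref{eq:mart} give
\[
V(e^{Ah_{k+1}}m_k,\theta_{k+1})\le e^{-\lambda h_{k+1}}V(m_k,\theta_k).
\]
Now $V(\cdot,\theta_{k+1})$ is convex and $\theta_{k+1}$ is $\F_{k+1}$-measurable. Jensen's inequality, applied to the conditional law given $\F_{k+1}$, yields
\[
V(m_{k+1},\theta_{k+1})\le\E[e^{-\lambda h_{k+1}}V(m_k,\theta_k)\mid\F_{k+1}].
\]
Multiply by the $\F_{k+1}$-measurable factor $e^{-\lambda(t_N-t_{k+1})}$ and take expectations. This shows that $a_k:=\E[e^{-\lambda(t_N-t_k)}V(m_k,\theta_k)]$ is nonincreasing for $1\le k\le M$. By (S1),
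\[
c_1e^{-\lambda N_0\overline T}\,\E|m_M|\le a_M\le a_1\le c_2e^{\|A\|\overline T}e^{-\lambda(N/q-1)\underline T}.
\]
Finally, $d_N=\E[p\tr e^{A(t_N-t_M)}m_M]\le e^{\|A\|N_0\overline T}\E|m_M|$, which tends to zero.
\end{proof}

Next we realize the weights without a clock. Define $\Lambda_N:=I$ and
\begin{equation}\label{eq:Lam}
\Lambda_{k-1}(h,i,\omega_k):=\big(\Lambda_k(\omega_k)-W_k(i,\omega_k)C_i\big)e^{Ah},\qquad k=N,\dots,1,
\end{equation}
which agrees with \eqref{eq:res} for $\Lambda_0$. Choose a finite-dimensional space $\mathcal E$ of functions on $\R$ that is closed under differentiation and contains the entries of $e^{Ah}$ and the polynomials up to the degree of the weights. Let $\Xi_k$ be the space of functions $(\R\times\N)^{N-k}\to\R^n$ whose entries are, for each choice of indices, linear combinations of products $\prod_l\varphi_l(h_l)$ with $\varphi_l\in\mathcal E$. It is finite-dimensional, $\Xi_N=\R^n$, and the columns of $\Lambda_k$ and $W_k(i,\cdot)$ belong to it. For $k<N$, differentiation $\partial$ in the first argument is a linear map of $\Xi_k$ into itself. The controller has states $\xi_k\in\Xi_k$ for $0\le k\le N$, output $v=K\xi_N$, and dynamics
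\begin{equation}\label{eq:real}
\begin{aligned}
&\dot\xi_k=\partial\xi_k+\Lambda_kB\sat(v)\quad(k<N),&&\dot\xi_N=A\xi_N+B\sat(v),\\
&\xi_k^+=\xi_{k-1}(0,i,\cdot)+W_k(i,\cdot)\,y_i\quad(k\ge1),&&\xi_0^+=\Lambda_0\xi_N^+,
\end{aligned}
\end{equation}
where $i$ is the reporting sensor. In any bases of the $\Xi_k$, all the coefficients in \eqref{eq:real} are constant matrices, so the controller is clock-free.

\begin{lemma}\label{lem:real}
Suppose that $\max_{\Omega_N}\|\Lambda_0\|<1$. Then, along \eqref{eq:plant} and \eqref{eq:real}, the errors $\epsilon_k:=\Lambda_kx-\xi_k$ obey an autonomous linear hybrid system that is exponentially stable, uniformly over schedules.
\end{lemma}
\begin{proof}
By \eqref{eq:Lam}, $\partial\Lambda_k=\Lambda_kA$ for $k<N$, and $\Lambda_{k-1}(0,i,\cdot)=\Lambda_k-W_k(i,\cdot)C_i$. Therefore
\[
\dot\epsilon_k=\partial\epsilon_k\ \ (k<N),\qquad\dot\epsilon_N=A\epsilon_N,\qquad
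\epsilon_k^+=\epsilon_{k-1}(0,i,\cdot)\ \ (k\ge1),\qquad\epsilon_0^+=\Lambda_0\epsilon_N^+.
\]
The flow generated by $\partial$ translates the first argument. Writing $\epsilon_k^j$ for the value just after the $j$-th sample, we get $\epsilon_k^j=\epsilon_{k-1}^{j-1}(h_j,i_j,\cdot)$ for $j,k\ge1$. Hence, for $j\ge1$,
\[
\epsilon_N^{j+N}=\Lambda_0(h_{j+1},i_{j+1},\dots,h_{j+N},i_{j+N})\,\epsilon_N^j.
\]
By (S3), $\epsilon_N^j$ decays exponentially. For $j>k$, the same recursion bounds $\epsilon_k^j$ by a constant times $|\epsilon_N^{j-k}|$. Since the gaps are bounded, the claim follows.
\end{proof}

We can now solve Problem~\ref{prob:one}.

\begin{theorem}[Existence for given bounds]\label{thm:main}
For given sampling bounds, the following are equivalent.
\begin{itemize}
\item[(a)] Some clock-free controller is stabilizing.
\item[(b)] $(A,B)$ is stabilizable and Property~\ref{prop:V} holds.
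\item[(c)] $(A,B)$ is stabilizable and $\max_{\Omega_N}\|\Lambda_0\|<1$ for some $N$ and some system of weights.
\end{itemize}
In that case \eqref{eq:real} is stabilizing for every $K$ such that $A+BK$ is Hurwitz, and its basin of attraction contains the set \eqref{eq:basin} in the Appendix.
\end{theorem}
\begin{proof}
Assume (a). For the linear system of Lemma~\ref{lem:lin}, define
\[
V(x,\tau):=\sup e^{\lambda t}|\chi(t,j)|,
\]
where the supremum is over all schedules starting at $\tau$ and all $(t,j)$, with $\chi(0,0)=(x,0)$. Then $|x|\le V(x,\tau)\le\kappa|x|$. The admissible schedules do not depend on $x$, so $V(\cdot,\tau)$ is a supremum of seminorms and hence a norm. Restricted to at most $N$ samples, the supremum is a maximum over a compact set and is upper semicontinuous in $(x,\tau)$. Thus $V$ is Borel. By \eqref{eq:embed}, every solution from $((e^{Ah}x,0),\tau-h\1)$ is a tail of a solution from $((x,0),\tau)$, which gives \eqref{eq:Vflow}. If $\tau_i=0$ and $C_ix=0$, the same holds for solutions from $((x,0),\tau')$ with $\tau'\in\G_i(\tau)$, which gives \eqref{eq:Vjump}. So (b) holds.

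Lemma~\ref{lem:dual} shows that (b) implies (c). Lemmas~\ref{lem:real} and~\ref{lem:basin} show that (c) implies (a) and the last assertion.
\end{proof}

\begin{remark}
The residual is affine in the weights. For fixed $N$ and degree, (c) is therefore a convex semi-infinite feasibility problem, and some problem in this hierarchy is feasible whenever a clock-free controller exists. We give no a priori bound on the level needed.
\end{remark}

\begin{remark}
If ``norm'' is weakened to ``absolutely homogeneous function'', Property~\ref{prop:V} becomes equivalent to detectability. One direction is clear. For the other, use Lemma~\ref{lem:unif} and take the supremum of $e^{\lambda t}|x(t)|$ over the hidden motions from $(x,\tau)$. Convexity is thus exactly what a clock-free controller needs beyond detectability.
\end{remark}

Asynchrony alone does not create this additional requirement.

\begin{corollary}[Periodic sensors]\label{cor:periodic}
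Let $T_1^{(i)}=T_2^{(i)}=T^{(i)}$ for all $i$, with arbitrary periods $T^{(i)}$. A stabilizing clock-free controller exists if and only if $(A,B)$ is stabilizable and the plant is detectable for these bounds.
\end{corollary}
\begin{proof}
Only sufficiency needs proof. The timers now determine the ages $s_{il}:=lT^{(i)}-\tau_i$, $l\ge1$, of all past samples. For $\mu>\|A\|$, set
\[
Y(x,\tau):=\sum_{i\in\N}\sum_{l\ge1}e^{-\mu s_{il}}|C_ie^{-As_{il}}x|.
\]
This function is continuous and is a seminorm in $x$. It satisfies $\dot Y=-\mu Y$ along flows and is unchanged by the jumps in \eqref{eq:Vjump}. If $Y(x,\tau)=0$, then $(x,\tau)$ is the endpoint of hidden motions of every duration. By Lemma~\ref{lem:unif}, there is $R>0$ such that $Y(x,\tau)=0$ implies $|x|\le\frac15|e^{-AR}x|$. So $Y$ is positive on the compact set $\{|x|=1,\ |e^{-AR}x|\le4\}\times\T$, and for some $c>0$
\[
|x|\le\tfrac14|e^{-AR}x|+cY(x,\tau)\qquad\forall(x,\tau).
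\]
Pick $\lambda\in(0,\mu)$ with $e^{-\lambda R}\ge\frac14$, and let $U(x):=\int_0^Re^{-\lambda s}|e^{-As}x|\,ds$. Along flows,
\[
\dot U=-\lambda U+|x|-e^{-\lambda R}|e^{-AR}x|\le-\lambda U+cY.
\]
Hence $V:=U+cY/(\mu-\lambda)$ satisfies Property~\ref{prop:V}.
\end{proof}

\section{Rate-Independent Control Design}\label{sec:design}
\subsection{A geometric necessary and sufficient condition}
Let $X'\subset X$ be $A$-invariant subspaces. On $X/X'$, let $\bar A$ be the induced map and let $\bar K_i$ be the image of $X\cap\ker C_i$. Hidden motions of the quotient are defined as before, with $\bar A$ and $\bar K_i$ in place of $A$ and $\ker C_i$.

\begin{definition}
The quotient $X/X'$ is \emph{read} if $\bar K_i=\{0\}$ for some $i$. It is \emph{tame} if $\sup_{t\ge0}\|e^{\bar At}\|<\infty$ and, for all sampling bounds, its complete hidden motions tend to zero. A chain $\{0\}=X_0\subset\dots\subset X_r=\R^n$ of $A$-invariant subspaces is \emph{admissible} if each $X_k/X_{k-1}$ is read or tame.
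\end{definition}

In particular, a quotient on which $\bar A$ is Hurwitz is tame. The next result solves Problem~\ref{prob:two}, with no assumption on the spectrum.

\begin{theorem}[Rate independence]\label{thm:chain}
The following are equivalent.
\begin{itemize}
\item[(a)] Some clock-free controller is rate-independent.
\item[(b)] $(A,B)$ is stabilizable and there is an admissible chain.
\item[(c)] Some controller of the form \eqref{eq:copy} is rate-independent.
\end{itemize}
In (c), $K$ may be any gain such that $A+BK$ is Hurwitz.
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

\emph{(a) implies (b).} Take $\bA,\bQ_i$ from Lemma~\ref{lem:lin}, and a maximal chain $\{0\}=Y_0\subset\dots\subset Y_r=\R^{n+n_c}$ of their common invariant subspaces. Put $X_k:=\{x:(x,0)\in Y_k\}$. Fix $k$, and keep the names $\bA,\bQ_i$ for the maps induced on $Y_k/Y_{k-1}$. They act irreducibly, and the system they define is exponentially stable for all bounds. By \eqref{eq:embed}, $X_k/X_{k-1}$ embeds in $Y_k/Y_{k-1}$, with $\bA$ acting on it as $\bar A$ and with $\bQ_i$ fixing every vector of $\bar K_i$.

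If some $\bQ_i$ is zero, then $\bar K_i=\{0\}$ and the quotient is read. Suppose that all the $\bQ_i$ are nonzero. Let $\mathcal S$ be the semigroup of products
\[
e^{\bA s_p}\bQ_{i_p}\cdots e^{\bA s_1}\bQ_{i_1}e^{\bA s_0},\qquad p\ge0,\quad s_0,\dots,s_p>0,
\]
and let $\mathcal S_0$ consist of the products in which every sensor occurs. The periodic repetition of a product in $\mathcal S_0$ is a schedule for suitable bounds. Hence every element of $\mathcal S_0$ has spectral radius less than one.

The linear span $\mathfrak A$ of $\mathcal S$ is closed, so it is the unital algebra generated by $\bA$ and the $\bQ_i$. It acts irreducibly and is therefore simple, by Wedderburn's theorem. Each $\bQ_i$ then generates $\mathfrak A$ as a two-sided ideal. The span of $\mathcal S_0$ contains the product of these $q$ ideals, so it equals $\mathfrak A$. The bilinear form $\operatorname{trace}(SS')$ is nondegenerate on $\mathfrak A$, since its kernel is an ideal that does not contain $I$. For $S\in\mathcal S_0$ and $t\ge0$ we have $e^{\bA t}S\in\mathcal S_0$, and so
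\[
|\operatorname{trace}(e^{\bA t}S)|\le\dim(Y_k/Y_{k-1}).
\]
Applying this to a basis of $\mathfrak A$ taken from $\mathcal S_0$ shows that $e^{\bA t}$, and hence $e^{\bar At}$, is bounded for $t\ge0$. Every hidden motion of $X_k/X_{k-1}$ is a solution of the induced closed loop, so the complete ones tend to zero. The quotient is therefore tame.

\emph{(b) implies (c).} Give each quotient an inner product. On a tame quotient, choose it so that $\|e^{\bar At}\|\le1$ for $t\ge0$. This is possible because a bounded $e^{\bar At}$ splits into a Hurwitz part and a part generated by a matrix similar to a skew-symmetric one.

Fix $i$. Let $U_k\subset X_k$ project bijectively onto $\bar K_i^\perp\subset X_k/X_{k-1}$. By induction on $k$,
\[
X_k=(X_k\cap\ker C_i)\oplus U_1\oplus\dots\oplus U_k.
\]
So $C_i$ is injective on $U:=U_1\oplus\dots\oplus U_r$, and we can choose $L_i$ with $L_iC_iu=u$ for all $u\in U$. Then $I-L_iC_i$ is the projection onto $\ker C_i$ along $U$. It preserves the chain and induces on each quotient the orthogonal projection onto $\bar K_i$.

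Under \eqref{eq:copy}, the error $\epsilon:=x-\eta$ obeys $\dot\epsilon=A\epsilon$, $\epsilon^+=(I-L_iC_i)\epsilon$. This system is block triangular with respect to the chain. Fix any bounds. On a read quotient, the transition matrix over $N_0$ samples is zero, by (S2).

On a tame quotient, all transition matrices have norm at most one. We claim that for some $N$ their norm is less than one throughout $\Omega_N$. Otherwise, for each $N$, some unit vector keeps its norm through $N$ samples of some schedule. An orthogonal projection preserves the norm only on its range, so these trajectories are hidden motions. By compactness, a diagonal subsequence converges to a complete hidden motion of constant norm one, contradicting tameness.

By (S3), all the diagonal blocks are uniformly exponentially stable. The one-step matrices $(I-L_iC_i)e^{Ah}$, $h\le\overline T$, are bounded, so the whole error system is uniformly exponentially stable too. Lemma~\ref{lem:basin} concludes the proof.
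\end{proof}

\subsection{Computational aspects}
For an $A$-invariant subspace $Z$, define
\[
\Phi_i(Z):=\sum_{l=0}^{n-1}A^l(Z\cap\ker C_i)\subset Z.
\]
Starting from $Z$, replace the current subspace by its image under some $\Phi_i$ as long as this makes it smaller. After at most $n$ replacements the recursion stops at a subspace $\Phi^\star(Z)$. Since the $\Phi_i$ are monotone, $\Phi^\star(Z)$ is the largest invariant subspace of $Z$ fixed by all of them, regardless of the choices made. Let $X_{\ge}$ and $X_>$ be the spectral subspaces of $A$ for the closed and the open right half-plane.

\begin{theorem}[Finite test and dichotomy]\label{thm:test}
Let $(A,B)$ be stabilizable.
\begin{itemize}
\item[(a)] If $\Phi^\star(X_\ge)=\{0\}$, then a rate-independent clock-free controller exists. The converse holds if $A$ has no nonzero imaginary eigenvalue, or if $\rank C_i\le1$ for all $i$.
\item[(b)] If $\Phi^\star(X_>)\ne\{0\}$, then for each $\delta>0$ there is $T_0$ with the following property. If $T\ge T_0$ and $[T,T+\delta]\subset[T_1^{(i)},T_2^{(i)}]$ for all $i$, then no clock-free controller of any order is stabilizing.
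\end{itemize}
If $A$ has no eigenvalue on the imaginary axis, exactly one of the two hypotheses holds.
\end{theorem}
\begin{proof}
(a) The quotient $\R^n/X_\ge$ is tame, and each $Z/\Phi_i(Z)$ is read. So a recursion that ends at $\{0\}$ produces an admissible chain.

Conversely, let $(X_k)$ be admissible and suppose that $Z:=\Phi^\star(X_\ge)\neq\{0\}$. Take the least $k$ with $Z\subset X_k$. The image $\bar Z$ of $Z$ in $X_k/X_{k-1}$ is nonzero, and for every $i$ it is generated under $\bar A$ by $\bar Z\cap\bar K_i$. The quotient is thus not read, so it is tame. It follows that $\bar A$ is semisimple on $\bar Z$, with spectrum on the imaginary axis.

If $\bar A=0$ on $\bar Z$, then $\bar Z\subset\bar K_i$ for all $i$, and a nonzero constant is a hidden motion. Otherwise $\bar Z$ contains a nonzero sinusoidal motion, of frequency $\varpi>0$, and by hypothesis each $\bar K_i$ has codimension at most one. The sinusoid then meets each $\bar K_i$ along an arithmetic progression of times with step $\pi/\varpi$, so it is hidden. Both cases contradict tameness.

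(b) Let $Z:=\Phi^\star(X_>)$. For each $i$, the vectors $e^{Ah}z$ with $z\in Z\cap\ker C_i$ and $h\in[0,\delta/q]$ span $\Phi_i(Z)=Z$. Select a basis among them and expand $e^{-AT/q}x$ in it. Since $e^{-At}\to0$ on $Z$, for all large $T$ every $x\in Z$ has, for each $i$, a representation
\begin{equation}\label{eq:half}
x=\sum_le^{As_l}z_l,\qquad z_l\in Z\cap\ker C_i,\quad s_l\in J:=\Big[\frac Tq,\frac{T+\delta}q\Big],\quad\sum_l|z_l|\le\frac{|x|}2.
\end{equation}
Let the sensors report in cyclic order with gaps in $J$, which respects the bounds. With indices taken modulo $q$, the timer vectors just before a sample of sensor $i$ form the set
\[
\Theta_i:=\{\tau:\ \tau_i=0,\ \ \tau_{i+l}=g_1+\dots+g_l\ \ (1\le l<q),\ \ g_1,\dots,g_{q-1}\in J\}.
\]
Given $\theta\in\Theta_{i+1}$ and $s\in J$, there is $\theta'\in\Theta_i$ with $\theta+s\1\in\G_i(\theta')$: prepend $s$ to the gaps of $\theta$ and drop the last gap. If Property~\ref{prop:V} holds, then $V(e^{As}z,\theta)\le V(z,\theta')$ for all $z\in\ker C_i$. Let $\nu\in(0,\infty)$ be the supremum of $V(x,\theta)/|x|$ over nonzero $x\in Z$ and $\theta\in\bigcup_i\Theta_i$. The triangle inequality and \eqref{eq:half} give $\nu\le\nu/2$, which is absurd. Theorem~\ref{thm:main} now applies.

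The last assertion holds because $X_\ge=X_>$ in that case.
\end{proof}

For example, the double integrator with sampled position has no rate-independent clock-free controller. The next result shows that, in general position, sensors cannot pool their outputs to obtain rate independence.

\begin{corollary}\label{cor:generic}
Let $(A,B)$ be stabilizable, and let $A$ have simple eigenvalues, none on the imaginary axis and $d$ in the right half-plane. Assume that $\dim C_iZ=\min\{\dim Z,\rank C_i\}$ for all $i$ and each of the finitely many invariant subspaces $Z$, as holds for generic $C_i$. Then a rate-independent clock-free controller exists if and only if $d\le\max_i\rank C_i$.
\end{corollary}
\begin{proof}
If $d\le\rank C_i$, then $\Phi_i(X_>)=\{0\}$. If $d>\rank C_i$, then $X_>\cap\ker C_i$ has dimension $d-\rank C_i$, while $Z\cap\ker C_i$ has smaller dimension for every proper invariant subspace $Z$ of $X_>$. So $\Phi_i(X_>)=X_>$. Apply Theorem~\ref{thm:test}.
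\end{proof}

For completely unstable plants, the controller of \cite{fst} is rate-independent whenever any clock-free controller is.

\begin{corollary}\label{cor:overwrite}
Consider the partitioned case, with $A+BK$ Hurwitz and all eigenvalues of $A$ in the open right half-plane. A rate-independent clock-free controller exists if and only if the overwriting controller is rate-independent. If all the subvectors are scalar, this happens if and only if a permutation of the coordinates makes $A$ triangular.
\end{corollary}
\begin{proof}
Suppose that such a controller exists. By Theorem~\ref{thm:test}, the recursion leads from $\R^n$ to $\{0\}$. Call a subspace graded if it is the sum of its intersections with the $q$ coordinate blocks. If $Z$ is graded, so is every subspace between $Z\cap\ker C_i$ and $Z$. Hence all the subspaces in the recursion are graded, and are preserved by every map $I-C_l\tr C_l$. Moreover, $I-C_i\tr C_i$ maps such a $Z$ into $\Phi_i(Z)$. The overwriting error therefore vanishes after at most $nN_0$ samples, and Lemma~\ref{lem:basin} applies. For scalar subvectors, the recursion removes one coordinate at a time, so $A$ is triangular in that order. Conversely, a triangular $A$ has a chain of coordinate subspaces whose quotients are read.
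\end{proof}

\section{Examples}
\subsection{The example of \cite{fst}}
In \cite{fst}, the plant with
\[
A=\begin{bmatrix}-0.8&-0.01\\1&0.1\end{bmatrix},\qquad B=\begin{bmatrix}0.4\\0.1\end{bmatrix}
\]
and one sensor per coordinate is stabilized for $(T_2^{(1)},T_2^{(2)})=(0.3,0.7)$. The eigenvalues of $A$ are approximately $0.0887$ and $-0.7887$. Overwriting is not rate-independent here. If the sensors alternate with gaps $h$, the error is multiplied in each cycle by $(e^{Ah})_{12}(e^{Ah})_{21}$, which is unbounded in $h$.

However, let $w\approx(-0.01125,1)$ be the unstable eigenvector with second entry one. The chain $\{0\}\subset\R w\subset\R^2$ is admissible. With $L_1=0$ and $L_2=w$, the error on $\R w$ is annihilated by each sample of the second sensor, and the error on the quotient decays freely. Thus \eqref{eq:copy}, with these gains and the gain $K$ of \cite{fst}, is regionally stabilizing for all sampling bounds.

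\subsection{A plant with two unstable modes}
Consider one sensor per coordinate and
\[
A=\begin{bmatrix}1&b\\b&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad0<b<1,\qquad[T_1^{(i)},T_2^{(i)}]=[T_1,T].
\]
Each coordinate of a nonzero free motion has at most one zero. A controller that knows the sampling times can therefore recover the state from two samples of one sensor, however large $T$ is. By Corollary~\ref{cor:periodic}, periodic sampling imposes no limit on clock-free controllers either. Aperiodic sampling does.

\begin{proposition}
Let $0<T_1\le T-2$, and let $A+BK$ be Hurwitz.
\begin{itemize}
\item[(a)] The overwriting controller is stabilizing if $T<\frac{\ln(e/b)}{1+b}$, and is not if $T\ge\ln(e/b)$.
\item[(b)] Some clock-free controller is stabilizing if $T<\frac{\ln(2e/b)}{1+b}$, and none is if $T>1+\frac{\ln\coth(b/2)}{1-b}$.
\end{itemize}
\end{proposition}
\begin{proof}
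Let $k_1:=(0,1)$ and $k_2:=(1,0)$, so that $k_i$ spans $\ker C_i$. Then $e^{Ah}k_1=e^h(\cosh(bh)k_1+\sinh(bh)k_2)$. This and the statements below remain true when the two sensors are exchanged.

\emph{Sufficiency.} Take $\gamma=0$ for (a) and $\gamma=1$ for (b). Choose $\lambda>0$ such that $\sigma:=1+b+\lambda$ satisfies $e^{\sigma T}\le(1+\gamma)e/b$. For $s,h\ge0$ with $s+h\le T$, we have $e^{\sigma s}bh\le e^{\sigma T}b/(e\sigma)\le1+\gamma$. Using $\sinh(bh)\le bh\cosh(bh)$, we obtain
\begin{equation}\label{eq:ex}
\begin{aligned}
e^{(1+\lambda)h}\,|e^{\sigma s}\cosh(bh)-\gamma\sinh(bh)|&\le e^{\sigma(s+h)},\\
e^{(1+\lambda)h}\,|e^{\sigma s}\sinh(bh)-\gamma\cosh(bh)|&\le e^{\sigma h}.
\end{aligned}
\end{equation}
For $s>0$, define $V(x,(0,s)):=\max\{|e^{\sigma s}x_2-\gamma x_1|,\ e^{-\sigma T}|x_1|\}$, and define $V(x,(s,0))$ symmetrically. At $\tau=0$, take the maximum of the two expressions with $s=0$. Extend $V$ by
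\[
V(x,\tau):=e^{\lambda h}V(e^{Ah}x,\tau-h\1),\qquad h=\min\{\tau_1,\tau_2\}.
\]
Then \eqref{eq:Vflow} holds with equality. For \eqref{eq:Vjump}, note that $V(k_1,(0,s'))=e^{\sigma s'}$. After the jump, the next sample comes either from sensor 1, with $s'=s+h$, or from sensor 2, with $s'=h$. The two lines of \eqref{eq:ex} cover these cases, and together they cover a tie. The terms weighted by $e^{-\sigma T}$ contribute at most one. So Property~\ref{prop:V} holds, which proves the first half of (b). For $\gamma=0$, setting $x_i$ to zero when $\tau_i=0$ does not increase $V$. Thus $V$ is a Lyapunov function for the overwriting error, which proves the first half of (a).

\emph{Failure of overwriting.} Let sensor 1 report at times $1$ and $T-1$, let sensor 2 report at times $T$ and $2T-2$, and repeat with period $2T-2$. All sampling intervals equal $T-2$ or $T$. In each half period the error passes from one axis to the other and is multiplied by $e^{T-1}\sinh(b)\cosh(b(T-2))>be^{T-1}$. This exceeds one when $T\ge\ln(e/b)$.

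\emph{Failure of all clock-free controllers.} Suppose that Property~\ref{prop:V} holds. Put $v_1(s):=V(k_1,(0,s))$ and $v_2(s):=V(k_2,(s,0))$. A jump of sensor 1 followed by a flow gives
\[
\begin{aligned}
V(e^{Ah}k_1,(s,0))&\le v_1(h)&&\text{if }T_1\le s+h\le T,\\
V(e^{Ah}k_1,(0,s))&\le v_1(s+h)&&\text{if }T_1\le h,\ s+h\le T.
\end{aligned}
\]
Let $m$ be the maximum of $e^{-s}v_i(s)$ over $i$ and $s\in\{0,1\}$. Let $M$ be the maximum of $v_i(s)$ over $i$ and $s\in\{T-2,T-1\}$. The identity
\[
k_2=\frac{e^{-1}e^Ak_1-\cosh(b)k_1}{\sinh b}
\]
and the first inequality give $M\le m\coth(b/2)$. For $s\in\{0,1\}$ and $h=T-1-s$, the identity
\[
k_1=e^{-h}\big(\cosh(bh)e^{Ah}k_1-\sinh(bh)e^{Ah}k_2\big)
\]
and both inequalities give $v_1(s)\le e^{-(1-b)h}M$. Hence $m\le e^{-(1-b)(T-1)}M$. Since $m>0$, we get $e^{(1-b)(T-1)}\le\coth(b/2)$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

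For fixed $T_1$ and $b\to0$, the limit on $T$ is therefore $\ln(e/b)+o(1)$ for overwriting and $\ln(2e/b)+o(1)$ for the best clock-free controller. For $b=0.01$ and $T_1\le3$, the two limits lie in $[5.54,5.61]$ and $[6.23,6.36]$. Any further gain requires a controller outside the class \eqref{eq:ctrl}.

\section{Conclusion}
A stabilizable linear plant with saturating actuators and multi-rate sensors can be regionally stabilized by a clock-free controller exactly when its hidden motions have a convex timer-dependent Lyapunov function. Rate independence is governed by a chain of invariant subspaces and never requires more states than the plant has. The least controller order for given bounds and the largest achievable basin of attraction remain open. Controllers that are not differentiable at the origin are not covered by the necessity results.

\appendix
\section{Technical and ancillary results}
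The first lemma accounts for the saturation by a standard cascade argument. If $A+BK$ is Hurwitz, there are $P\succ0$ and $\alpha>0$ such that
\begin{equation}\label{eq:ell}
x\tr P(Ax+B\sat(Kx))\le-\alpha|x|_P^2\qquad\text{whenever }|x|_P\le1.
\end{equation}
Indeed, one can scale a Lyapunov matrix until no input saturates in the ellipsoid. Larger ellipsoids can be computed as in \cite{tarbouriech}.

\begin{lemma}\label{lem:basin}
Let $v=K\eta$, where $\eta$ is a subvector of $\xi$, and let \eqref{eq:ell} hold. Suppose that, for some matrix $\Lambda$, the vector $\epsilon=\Lambda x-\xi$ has $x-\eta$ as a subvector and satisfies $|\epsilon(t,j)|\le\kappa e^{-\lambda t}|\epsilon(0,0)|$ along all solutions. Then the controller is stabilizing, and its basin of attraction contains
\begin{equation}\label{eq:basin}
\big\{(x,\xi):\ |x|_P+\beta|\Lambda x-\xi|<1\big\}\times\T,\qquad\beta:=\kappa\|P^{1/2}B\|\,\|K\|/\lambda.
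\end{equation}
\end{lemma}
\begin{proof}
The state $x$ does not jump, and $\sat$ is $1$-Lipschitz. So, as long as $|x|_P\le1$,
\[
\tfrac{d}{dt}|x|_P\le-\alpha|x|_P+\beta\lambda e^{-\lambda t}|\epsilon(0,0)|\qquad\text{for almost all }t.
\]
Starting in \eqref{eq:basin}, we get $|x(t)|_P\le|x(0)|_P+\beta|\epsilon(0,0)|<1$, so the inequality holds for all time. Integrating it bounds $x$, and hence $\xi=\Lambda x-\epsilon$, by a decaying exponential times $|\chi(0,0)|$. Now use (S1).
\end{proof}

\begin{lemma}\label{lem:unif}
If the plant is detectable for the given bounds, there are $\kappa,\lambda>0$ such that $|x(t)|\le\kappa e^{-\lambda t}|x(0)|$ along every hidden motion, complete or not.
\end{lemma}
\begin{proof}
There is $N$ such that every hidden motion with $N$ samples satisfies $|x(t_k)|\le\frac12|x(0)|$ for some $1\le k\le N$. Otherwise, normalizing $|x(0)|=1$ and passing to a diagonal subsequence would give a complete hidden motion with $|x(t_k)|\ge\frac12$ for all $k$. Restart the motion at $t_k$ and repeat while at least $N$ samples remain before time $t$. Each stage, including the last incomplete one, lasts at most $N\overline T$. Hence $|x(t)|\le e^{\|A\|N\overline T}\,2^{1-t/(N\overline T)}|x(0)|$.
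\end{proof}

\begin{thebibliography}{99}
\bibitem{lima} T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.
\bibitem{blanchini} F.~Blanchini, S.~Miani, and C.~Savorgnan. Stability results for linear parameter varying and switching systems. \emph{Automatica}, 43, 2007.
\bibitem{briat} C.~Briat, F.~Ferrante, and C.~Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions. arXiv:2607.17260, 2026.
\bibitem{ferrante16} F.~Ferrante, F.~Gouaisbaut, R.~G. Sanfelice, and S.~Tarbouriech. State estimation of linear systems in the presence of sporadic measurements. \emph{Automatica}, 73, 2016.
\bibitem{fst} F.~Ferrante, R.~G. Sanfelice, and S.~Tarbouriech. Control design under actuator saturation and multi-rate sampling (extended version). arXiv preprint, October 2022.
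\bibitem{fliess} M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 109, 1981.
\bibitem{goebel} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{hetel} L.~Hetel, C.~Fiter, H.~Omran, A.~Seuret, E.~Fridman, J.-P. Richard, and S.~I. Niculescu. Recent developments on the stability of systems with aperiodic sampling: An overview. \emph{Automatica}, 76, 2017.
\bibitem{holicki} T.~Holicki and C.~W. Scherer. Output-feedback synthesis for a class of aperiodic impulsive systems. arXiv:1910.03486, 2019.
\bibitem{karafyllis} I.~Karafyllis, T.~Ahmed-Ali, and F.~Giri. A note on sampled-data observers. arXiv:1911.07601, 2019.
\bibitem{ling} C.~Ling and C.~Kravaris. Multi-rate sampled-data observer design based on a continuous-time design. \emph{IEEE Transactions on Automatic Control}, 64, 2019.
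\bibitem{molchanov} A.~P. Molchanov and Ye.~S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems \& Control Letters}, 13, 1989.
\bibitem{montestruque} L.~A. Montestruque and P.~Antsaklis. Stability of model-based networked control systems with time-varying transmission times. \emph{IEEE Transactions on Automatic Control}, 49, 2004.
\bibitem{radjavi} H.~Radjavi and P.~Rosenthal. \emph{Simultaneous Triangularization}. Springer, 2000.
\bibitem{rockafellar} R.~T. Rockafellar and R.~J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Mathematical Programming Study}, 6, 1976.
\bibitem{schwarzmann} D.~Schwarzmann and J.~Lunze. Robust control design for LTI systems with sampling-time jitter. arXiv:2611.17046, 2026.
\bibitem{sferlazza} A.~Sferlazza, S.~Tarbouriech, and L.~Zaccarian. State observer with Round-Robin aperiodic sampled measurements with jitter. \emph{Automatica}, 129, 2021.
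\bibitem{tarbouriech} S.~Tarbouriech, G.~Garcia, J.~M. Gomes da Silva Jr., and I.~Queinnec. \emph{Stability and Stabilization of Linear Systems with Saturating Actuators}. Springer, 2011.
\bibitem{wakaiki} M.~Wakaiki, K.~Okano, and J.~P. Hespanha. Stabilization of systems with asynchronous sensors and controllers. arXiv:1601.07888, 2016.
\bibitem{wonham} W.~M. Wonham. \emph{Linear Multivariable Control: A Geometric Approach}. Springer, third edition, 1985.
\end{thebibliography}
\end{document}
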